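# On the Inverse Problem for Monotone Ordinal Liftings in Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zaninotto, Yun, Oren and Vesic showed that, under four standard reductions, one can decide in polynomial time whether some preference over arguments makes a given labelling complete. In value-based and structured argumentation, however, a reasoner ranks values or rules, and a *lifting* turns this ranking into a preference over arguments. We classify the resulting inverse problem for every lifting that is total, monotone, ordinal and computable in polynomial time. The graph is given explicitly, and the $n$ values may be tied.

Apart from one trivial case of Reduction 2, there are three classes. Liftings that judge an argument by its best link give a polynomial problem. Other liftings that consult a single level of the ranking, such as the elitist lifting, give an NP-complete problem solvable in time $3^n$, up to a polynomial factor. Under the Exponential Time Hypothesis, this second class admits no $2^{o(n)}$ algorithm, and all remaining liftings admit no $2^{o(n\log n)}$ algorithm. Under the strong form of the hypothesis, the base 3 is optimal for the elitist lifting with Reductions 1 and 3.

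## 1 Introduction

Abstract argumentation determines which arguments are justified from the attacks between them [Dung, 1995]. Preference-based argumentation adds an ordering of the arguments, which a *reduction* uses to turn attacks into defeats [Amgoud and Cayrol, 2002; Kaci et al., 2018]. Zaninotto et al. [2026] recently studied the inverse problem: given a graph and a labelling, does some ordering make the labelling complete? They gave polynomial algorithms for four reductions, with preference elicitation as their main motivation.

Their model lets each argument be ranked independently. The preferences one wishes to elicit usually concern something more basic, such as values [Bench-Capon, 2003] or premises and rules [Modgil and Prakken, 2013]. We call all of these *values*. They are shared between arguments and recur from one debate to the next, which is why learning their ranking is useful.

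An argument typically rests on several values, so a lifting is needed to compare arguments. The democratic lifting compares their best values, the elitist lifting compares their worst values, and leximax and leximin refine these two by breaking ties.

We ask under which liftings the ranking can be recovered efficiently, and what recovery costs under the others. We consider all liftings that produce a total preorder, use only the order of the values, never weaken an argument when one of its values is promoted, and can be evaluated in polynomial time. Our contributions are as follows.

1. We prove the trichotomy in the table below (Theorem 1). It holds for all four reductions, except that Reduction 2 is trivial for liftings that preserve ties. The lower bounds assume the Exponential Time Hypothesis (ETH).
2. Assuming Strong ETH, we show that our $3^n$ algorithm has the optimal base for the elitist lifting under Reductions 1 and 3.
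3. For Reductions 1, 3 and 4, we extend NP-hardness to numerical liftings such as sums and products. It persists if the solver may choose another monotone lifting that ranks single values in the usual way.

| Class of lifting | Examples | Time for $n$ values, up to a polynomial in the input size |
|---|---|---|
| best-link | one value per argument, democratic | polynomial |
| single-link, not best-link | elitist, median | $2^{\Theta(n)}$ |
| all others | leximax, leximin | $2^{\Theta(n\log n)}$ |

For instance, leximax differs from the democratic lifting only in how it breaks ties, yet the two lie at opposite ends of the table. The general lower bound in the last row uses instances with $2^{O(n)}$ arguments. For leximax and leximin, polynomially many suffice.

Section 2 gives the background and Section 3 proves the results. Section 4 discusses related and future work, and Section 5 concludes.

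## 2 Background

An *argumentation framework* is a finite directed graph $\mathcal F=(\mathcal A,\mathcal C)$ of arguments and attacks.

**Definition 1 (Complete labelling).** A map $l:\mathcal A\to\{\mathbf{in},\mathbf{out},\mathbf{undec}\}$ is *complete* if:

- every attacker of an **in** argument is **out**;
- every **out** argument has an **in** attacker;
- every **undec** argument has an **undec** attacker and no **in** attacker.

For a total preorder $\preceq$, we write $\prec$ for its strict part and $\simeq$ for its equivalence. We number the reductions as Zaninotto et al. do.

**Definition 2 (Reductions).** Given a total preorder $\preceq$ on $\mathcal A$, Reduction $i$ replaces $\mathcal C$ by the set of *defeats* $\mathcal C_i$, where

$$
\begin{aligned}
\mathcal C_4&=\{(a,b)\in\mathcal C\mid b\preceq a\},\\
\mathcal C_1&=\mathcal C_4\cup\{(a,b)\mid (b,a)\in\mathcal C,\ b\prec a\},\\
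\mathcal C_2&=\mathcal C_4\cup\{(a,b)\in\mathcal C\mid (b,a)\notin\mathcal C\},\\
\mathcal C_3&=\mathcal C_1\cup\mathcal C_2.
\end{aligned}
$$

The strength of an argument may depend on where each value occurs in it, for example on which rules are applied last. We record this information in a *shape* $\sigma$, which has finitely many positions. Filling them with a tuple $u$ of rational weights gives a *profile* $\sigma(u)$. We abbreviate $\sigma(t,\dots,t)$ to $\sigma[t]$. On tuples, $\le$ and the maximum $\vee$ are taken coordinatewise.

**Definition 3 (Lifting).** A *lifting* $\Lambda$ is a set of shapes together with a total preorder $\preceq$ on all their profiles, decidable in polynomial time, that satisfies:

- **(M)** *Monotonicity.* If $u\le v$, then $\sigma(u)\preceq\sigma(v)$.
- **(O)** *Ordinality.* For every increasing bijection $\varphi$ of $\mathbb Q$, we have $\sigma(u)\preceq\tau(v)$ iff $\sigma(\varphi u)\preceq\tau(\varphi v)$.

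We will often use that a strictly increasing map on a finite set of rationals extends to such a bijection.

**Example 1.** Take one shape for each positive number of positions. The *democratic* lifting compares maxima, and the *elitist* lifting compares minima. *Leximax* sorts tuples downwards, pads them with $-\infty$ and compares them lexicographically. *Leximin* sorts upwards and pads with $+\infty$. Last-link variants use shapes that ignore some positions.

**Definition 4 (Terms and weightings).** Let $V$ be a finite set of values. A *term* $X$ is a shape whose positions are filled with values, possibly with repetitions. A *weighting* $w:V\to\mathbb Q$ turns $X$ into a profile $X(w)$. If each argument $a$ carries a term $X_a$, we put $a\preceq_w b$ iff $X_a(w)\preceq X_b(w)$.

By (O), a weighting is just a representation of a total preorder on $V$.

**Example 2.** Let $V=\{x,y,h\}$ and use Reduction 4. An **in** argument resting on $(x,y)$ attacks an **in** argument resting on $h$. Two further **in** arguments, resting on $x$ and on $y$, attack an **out** argument resting on $h$. The first attack must fail and one of the others must succeed. The democratic lifting cannot achieve this. The elitist lifting achieves it iff exactly one of $w(x),w(y)$ is at least $w(h)$.

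ETH implies that 3-SAT with $N$ variables has no $2^{o(N)}$ algorithm. Strong ETH (SETH) states that there is no $\delta>0$ such that $r$-SAT can be solved in time $O((2-\delta)^N)$ for every $r$ [Impagliazzo and Paturi, 2001].

The problem $k\times k$ CLIQUE asks whether a graph on $[k]\times[k]$ has a clique of the form $\{(1,j_1),\dots,(k,j_k)\}$. Under ETH it has no $2^{o(k\log k)}$ algorithm [Lokshtanov et al., 2018a].

## 3 Studying Lifted Preferences

For a fixed lifting $\Lambda$, we study the decision problem $\mathcal{EX}_i(\Lambda)$:

> "Given a set $V$ of values, a framework whose arguments carry terms over $V$, and a labelling $l$, is there a weighting $w$ such that $l$ is complete after applying Reduction $i$ with $\preceq_w$?"

Such a weighting is a *solution*. Throughout, $n=|V|\ge1$ and $m$ is the size of the instance. By (O), it suffices to consider weightings $V\to[n]$. The problem is therefore in NP and can be solved in time $n^nm^{O(1)}$.

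The problem of Zaninotto et al. is the case in which each argument has its own single value. Several debates involving the same reasoner form one instance, by disjoint union of the graphs.

We first give a description that is common to all four reductions.

**Definition 5 (Clause).** A *clause* is a disjunction of comparisons $X\preceq Y_j$ or $X\prec Y_j$ between terms, all with the same left term $X$. It is *weak* if it uses only $\preceq$.

**Proposition 1.** *In polynomial time, an instance of $\mathcal{EX}_i(\Lambda)$ can either be rejected or be turned into a set of nonempty clauses over $V$ with the same solutions.*

*Proof.* For fixed $a,b$, the statement "$b$ defeats $a$" is constant, or equivalent to $X_a\preceq X_b$, or equivalent to $X_a\prec X_b$. By totality, its negation is also a constant or a single comparison. Definition 1 forbids certain defeats, and requires certain arguments to have a defeater in a specified set. Each of these conditions is thus a constant or a nonempty clause. We reject if one of the constants is false. ∎

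Next we describe the structure that (M) and (O) impose. A shape is *flat* if all its profiles are equivalent.

**Proposition 2.** *Every lifting has the following properties.*

1. *If $\sigma$ is not flat, each profile $\sigma(u)$ has a unique* pivot *$p(u)$, a number such that $\sigma[s]\prec\sigma(u)\prec\sigma[t]$ whenever $s<p(u)<t$. The pivot is a coordinate of $u$.*
2. *For such a shape, the signs of the differences $u_j-t$ determine the sign of $p(u)-t$.*
3. *For two shapes $\sigma,\tau$, either the outcome of comparing $\sigma(u)$ with $\tau(v)$ is independent of $u$ and $v$, or the shapes are* commensurate*: neither is flat, and whenever the pivots differ, the profile with the smaller pivot is strictly weaker.*

*Proof.* (1) If $\sigma[s]\simeq\sigma[t]$ for some $s<t$, then (O) gives this for all $s<t$, and (M) makes $\sigma$ flat. So $\sigma[t]$ is strictly increasing in $t$. The real number
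$$p(u)=\sup\{t\mid\sigma[t]\preceq\sigma(u)\}\in[\min u,\max u]$$
is then the unique number with the stated property.

Suppose it is not a coordinate of $u$. Choose rationals $s<p(u)<t$ with no coordinate in $[s,t]$. Some increasing bijection fixes $u$ and sends $s$ to $t$, which contradicts (O). Note also that $p$ is monotone and that $p(\varphi u)=\varphi(p(u))$.

(2) Suppose that $p(u)\ge t$ and $\{j\mid u_j\ge t\}=\{j\mid v_j\ge t'\}$. Given $s<t'$, choose $\varphi$ that sends the coordinates $u_j\ge t$ into $(s,t']$ and the other coordinates below $\min v$. Then $\varphi u\le v$, so $p(v)\ge\varphi(p(u))>s$. Hence $p(v)\ge t'$.

There is therefore a family $W_\sigma$ of sets of positions such that
$$p(u)\ge t\iff\{j\mid u_j\ge t\}\in W_\sigma .$$
Applying this just above $t$ shows that $p(u)>t$ iff $\{j\mid u_j>t\}\in W_\sigma$.

(3) Suppose $\sigma$ is flat. By (O), the outcome of comparing $\sigma(u)\simeq\sigma[t]$ with $\tau[t]$ does not depend on $t$. Each $\tau(v)$ lies between two profiles $\tau[t]$ and $\tau[t']$, so it gives the same outcome. The case of flat $\tau$ is symmetric.

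Now suppose neither is flat. If $\sigma[0]\succeq\tau[1]$, then for small $s$ and large $t$ we have $\sigma(u)\succ\sigma[s]\succeq\tau[t]\succ\tau(v)$, so the outcome is constant. The case $\tau[0]\succeq\sigma[1]$ is symmetric. Otherwise $\sigma[s]\prec\tau[t]$ and $\tau[s]\prec\sigma[t]$ for all $s<t$. Choosing $s<t$ strictly between two given pivots shows that the shapes are commensurate. ∎

**Definition 6 (Classes of liftings).** A lifting is:

- *best-link* if $\sigma(u\vee v)$ is always equivalent to the stronger of $\sigma(u)$ and $\sigma(v)$;
- *single-link* if, for every non-flat $\sigma$, we have $\sigma(u)\simeq\sigma(v)$ whenever $\operatorname{sgn}(u_j-p(u))=\operatorname{sgn}(v_j-p(u))$ for all $j$;
- *tie-preserving* if $\sigma[0]\simeq\tau[0]$ for all commensurate $\sigma,\tau$.

A single-link lifting sees only the pivot and which positions lie above, at or below it. In a best-link lifting, a union of two sets belongs to $W_\sigma$ iff one of them does. The pivot is then the maximum over a fixed set of positions, which explains the name.

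The democratic lifting is best-link. The elitist lifting is single-link but not best-link. Both preserve ties. Leximax and leximin have none of the three properties.

**Proposition 3.** *Every best-link lifting is single-link.*

*Proof.* By translation, let $p(u)=0$ and let $v$ have the same signs as $u$. Then $p(v)=0$ by Proposition 2. Choose $\lambda<0$ below all coordinates of both tuples. Let $u^j$ have $u_j$ in position $j$ and $\lambda$ elsewhere.

Since $u=\bigvee_j u^j$, some $j$ satisfies $\sigma(u^j)\simeq\sigma(u)$. Then $u^j$ has pivot $0$, so $u_j=0=v_j$. Hence $u^j\le v$ and $\sigma(u)\preceq\sigma(v)$. The reverse comparison is symmetric. ∎

For the lower bounds we need a converse to Proposition 1. Call $(\Lambda,i)$ *exceptional* if $i=2$ and $\Lambda$ is tie-preserving.

**Proposition 4.** *Suppose that $\Lambda$ is not best-link and $(\Lambda,i)$ is not exceptional. Any set of weak clauses and strict inequalities $x<y$ between values can be turned, in polynomial time, into an instance of $\mathcal{EX}_i(\Lambda)$ with the same values and solutions. For $i=4$ we may also include single comparisons $X\prec Y$, and for $i\in\{1,3\}$ arbitrary clauses.*

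*Proof.* Each constraint gets its own component. For a weak clause, take an **out** argument carrying $X$. Join it by mutual attacks to **in** arguments carrying the $Y_j$. Under every reduction, $Y_j$ defeats $X$ iff $X\preceq Y_j$. The labelling of the component is therefore complete iff the clause holds.

For $i\in\{1,3\}$, a strict disjunct is obtained by keeping only the attack from $X$ to $Y_j$. For $i=4$, an attack from $X$ to $Y$, both labelled **in**, expresses $X\prec Y$.

As $\Lambda$ is not best-link, it has a non-flat shape $\sigma$. For $i\ne2$, express $x<y$ by $\sigma[x]\prec\sigma[y]$. For $i=2$, there are commensurate shapes with $\tau[0]\succ\tau'[0]$, and the weak clause $\tau[x]\preceq\tau'[y]$ holds iff $w(x)<w(y)$. ∎

We use two consequences freely. First, $x\le\max C$ is a weak clause, namely $\bigvee_{c\in C}\sigma[x]\preceq\sigma[c]$.

Second, constraints may mention rational *constants*. We add a value for each constant and order these values by strict inequalities. By (O), any solution can be rescaled so that each constant has its intended weight. In constructions, we often write $x$ for $w(x)$.

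### 3.1 Best-link liftings: Polynomial time

The following procedure extends the rank iteration that Zaninotto et al. use for Reduction 4. It follows the standard method for max-closed constraints [Jeavons and Cooper, 1995].

**Proposition 5.** *If $\Lambda$ is best-link, then $\mathcal{EX}_i(\Lambda)$ can be solved in polynomial time for every $i$. If a solution exists, the algorithm returns the pointwise greatest solution $V\to[n]$.*

*Proof.* Compute the clauses of Proposition 1 and start with $w\equiv n$. Let $w^x$ be the weighting equal to $w(x)$ on $x$ and to $1$ elsewhere. While some clause is violated, do the following.

1. Let $X$ be its left term, and find $x\in V$ with $X(w^x)\simeq X(w)$.
2. Decrease $w(x)$ by one. If it becomes $0$, answer NO.

The value $x$ exists because $w=\bigvee_x w^x$ and $\Lambda$ is best-link.

We claim that every solution $w':V\to[n]$ satisfies $w'\le w$ throughout. Suppose this holds before an iteration, and that $w'(x)=w(x)$. Then $w^x\le w'\le w$. Hence $X(w')\simeq X(w)$, while $Y_j(w')\preceq Y_j(w)$ for each right term. So $w'$ also violates the clause, a contradiction. Thus $w'(x)\le w(x)-1$, which proves the claim.

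There are at most $n^2$ iterations. By the claim, a negative answer is correct, and a final $w$ that violates no clause is the greatest solution. ∎

### 3.2 Single-link liftings: Exponential time

**Proposition 6.** *If $\Lambda$ is single-link, then $\mathcal{EX}_i(\Lambda)$ can be solved in time $3^nm^{O(1)}$ for every $i$.*

*Proof.* Apply Proposition 1. A clause whose left term is flat has a constant truth value by Proposition 2(3). We check and discard these clauses.

For $S\subsetneq T\subseteq V$, let $w_{S,T}$ equal $1$ on $S$, $0$ on $T\setminus S$ and $-1$ elsewhere. Call $(S,T)$ *safe* if $w_{S,T}$ satisfies every clause whose left term has pivot $0$ under $w_{S,T}$.

A weighting $w$ determines a chain $\emptyset=S_0\subsetneq\dots\subsetneq S_r=V$, where $S_j$ consists of its $j$ highest levels. We claim that $w$ is a solution iff every pair $(S_{j-1},S_j)$ is safe.

Fix $j$ and translate $w$ so that its $j$-th level is $0$. Put $w'=\operatorname{sgn}\circ\,w=w_{S_{j-1},S_j}$. By Proposition 2(2), the pivot of every non-flat term has the same sign under $w$ and $w'$.

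Consider a clause whose left term $X$ has pivot $0$. Since $\Lambda$ is single-link, $X(w)\simeq X(w')$. Each right term $Y$ compares with $X$ in the same way under both weightings:

- If the shapes are not commensurate, the outcome is constant.
- If they are commensurate and the pivot of $Y$ is nonzero, its sign decides the outcome.
- Otherwise $Y$ has pivot $0$, and $Y(w)\simeq Y(w')$.

Thus $(S_{j-1},S_j)$ is safe iff $w$ satisfies the clauses whose left pivot is at level $j$. Every left pivot is at some level, so the claim follows.

It remains to search for a path of safe pairs from $\emptyset$ to $V$. There are fewer than $3^n$ pairs. ∎

The next result shows that the Boolean choice of Example 2 appears whenever the best-link property fails.

**Proposition 7.** *If $\Lambda$ is not best-link and $(\Lambda,i)$ is not exceptional, then $\mathcal{EX}_i(\Lambda)$ is NP-hard. Under ETH it has no $2^{o(n)}m^{O(1)}$ algorithm.*

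*Proof.* By (M), there are $\sigma,u,v$ such that $\sigma(u\vee v)$ is strictly stronger than both $\sigma(u)$ and $\sigma(v)$. Among the tuples $h$ with $h_j\in\{u_j,v_j\}$ for all $j$, choose a coordinatewise minimal one for which $\sigma(h)$ is strictly stronger than both.

As $h\not\le u$, some position $j$ has $h_j=v_j>u_j$. As $h\not\le v$, a different position $j'$ has $h_{j'}=u_{j'}>v_{j'}$. By minimality, lowering either coordinate to its other option strictly weakens $\sigma(h)$.

Let $F(\alpha,\beta)$ be $\sigma(h)$ with $\alpha,\beta$ in these two positions. After exchanging the positions if necessary, we have constants $\alpha_0<\alpha_1$ and $\beta_0<\beta_1$ with
$$F(\alpha_0,\beta_1)\preceq F(\alpha_1,\beta_0)\prec F(\alpha_1,\beta_1).\tag{1}$$

Take a 3-CNF formula with $N$ variables. For each variable $z$, replace $\neg z$ by a new variable $z'$, and add $z\lor z'$ and $\neg z\lor\neg z'$. Each disjunction is now entirely positive or entirely negative. For each of the $2N$ variables $z$, introduce values $x_z,y_z$. Impose:

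- $F(x_z,y_z)\preceq F(\alpha_1,\beta_0)$ for every $z$;
- $\alpha_1\le\max_{z\in Z}x_z$ for every positive disjunction with variable set $Z$;
- $\beta_1\le\max_{z\in Z}y_z$ for every negative disjunction with variable set $Z$.

A satisfying assignment gives a solution: set $(x_z,y_z)$ to $(\alpha_1,\beta_0)$ if $z$ is true, and to $(\alpha_0,\beta_1)$ otherwise.

Conversely, by (M) and (1), no solution has both $x_z\ge\alpha_1$ and $y_z\ge\beta_1$. Making $z$ true iff $x_z\ge\alpha_1$ therefore satisfies the formula.

Proposition 4 gives an instance of polynomial size with $4N+O(1)$ values. ∎

The three levels in Proposition 6 cannot be avoided in general. The proof uses the grouping technique of Lokshtanov et al. [2018b].

**Proposition 8.** *Let $\Lambda$ be the elitist lifting and $i\in\{1,3\}$. Under SETH, $\mathcal{EX}_i(\Lambda)$ has no $(3-\varepsilon)^nm^{O(1)}$ algorithm for any $\varepsilon\in(0,1)$.*

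*Proof.* We use a value $o$ and blocks of $b=3c$ further values, where $c$ depends only on $\varepsilon$. The *state* of a block records which of its values lie above, at and below $o$. A state is *balanced* if there are $c$ of each kind.

Balance is expressed by the following clauses, where $A$ ranges over subsets of the block and $\min A$ denotes the term on $A$:

- if $|A|=c+1$, require $\min A\preceq o$ and $\bigvee_{y\in A}o\preceq y$;
- if $|A|=2c+1$, require $\min A\prec o$ and $\bigvee_{y\in A}o\prec y$.

The first pair allows at most $c$ values strictly on each side of $o$, and the second pair requires at least $c$.

There are $B=b!/(c!)^3\ge3^b/(b+1)^2$ balanced states. Given an $r$-CNF formula with $N$ variables, split the variables into $\lceil N/g\rceil$ groups of size at most $g=\lfloor\log_2B\rfloor$. Give each group a block, and fix a surjection from its balanced states onto the truth assignments of the group.

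A disjunction of the formula involves at most $r$ blocks. Let $U$ be their union. For each combination of balanced states that falsifies it, let $S\subseteq U$ be the values above $o$, and let $T\subseteq U$ be those at or above $o$. Add the clause
$$\bigvee_{y\in(U\setminus S)\cup\{o\}}\ \min(T\cup\{o\})\prec y .$$
This clause fails in that combination. Consider any other balanced combination $(S',T')$. If $T'\ne T$, some member of $T$ lies below $o$, and the disjunct for $o$ holds. Otherwise some $y\in S'\setminus S$ lies above $o$, and its disjunct holds.

The clauses are thus satisfiable iff the formula is. For fixed $r$ and $c$, Proposition 4 gives an instance of polynomial size with $n=b\lceil N/g\rceil+1$. Since $b/g\to1/\log_23$, a large $c$ gives $(3-\varepsilon)^{b/g}<2$, independently of $r$. The supposed algorithm would contradict SETH. ∎

### 3.3 All other liftings: Factorial time

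We first show that any failure of the single-link property lets one argument consult two separate parts of the ranking.

**Proposition 9.** *Suppose $\Lambda$ is not single-link. There are a non-flat shape $\sigma$, disjoint nonempty open intervals $I,J$ with rational endpoints, and an expression $G(a,b,d)$ that fills each position of $\sigma$ with $a$, $b$, $d$ or a constant, such that for all $a\in I$ and $b,d,d'\in J$:*

1. *the pivot of $G(a,b,d)$ is $a$;*
2. *if $d<b<d'$, then $G(a,b,d)\prec G(a,b,d')$.*

*Proof.* After a translation, there are inequivalent profiles $\sigma(u),\sigma(v)$ with the same coordinate signs and with $p(u)=0$. Every tuple with these signs has pivot $0$, by Proposition 2(2). Passing from $u$ to $v$ one coordinate at a time, we may assume that they differ in a single position $j$, with $u_j<v_j$. Then $\sigma(u)\prec\sigma(v)$, and $u_j,v_j$ have the same nonzero sign.

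Let $g(t)$ be $\sigma(u)$ with $t$ in position $j$, and put
$$\gamma=\sup\{t\mid g(t)\preceq\sigma(u)\}\in[u_j,v_j].$$
Then $\gamma\ne0$, and
$$g(s)\preceq\sigma(u)\prec g(t)\quad\text{whenever }s<\gamma<t.\tag{2}$$
The number $\gamma$ is a coordinate of $u$, and hence rational. Otherwise an increasing bijection could fix $u$ and move some $s<\gamma$ to some $t>\gamma$, contrary to (2) and (O).

Choose disjoint small intervals $I\ni0$ and $J\ni\gamma$ that contain no coordinates of $u$ other than $0$ and $\gamma$. To define $G(a,b,d)$, put $d$ in position $j$. In the remaining positions of $u$, replace each $0$ by $a$ and each $\gamma$, if there is any, by $b$.

Given $a\in I$ and $b\in J$, choose an increasing bijection $\varphi$ that is the identity outside $I\cup J$ and has $\varphi(0)=a$ and $\varphi(\gamma)=b$. Then $G(a,b,d)$ is the image of $g(\varphi^{-1}(d))$ under $\varphi$. The latter profile has pivot $0$, which gives the first assertion. The second follows from (2) and (O). ∎

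For values $a,b,b^+$ and sets of values $C,D$, define the weak clause
$$K(a,C;\,b,b^+,D):\quad\bigvee_{c\in C}G(a,b,b^+)\preceq\sigma[c]\ \ \lor\ \ \bigvee_{d\in D}G(a,b,b^+)\preceq G(a,b,d).$$
Suppose that $a$ lies in $I$, and that $b<b^+$ and all members of $D$ lie in $J$. Proposition 9 and (M) give:

- **(K1)** The clause holds if some $c\in C$ has $c>a$, or some $d\in D$ has $d\ge b^+$.
- **(K2)** The clause fails if every $c\in C$ has $c<a$ and every $d\in D$ has $d<b$.

Such a clause can inspect the sets of values below two thresholds. We must store $\Omega(n\log n)$ bits in a ranking so that they can be read in this way. We store each symbol as the sum of one set in a growing chain, an idea borrowed from codes for write-once memories [Rivest and Shamir, 1982].

**Proposition 10.** *If $\Lambda$ is not single-link and $(\Lambda,i)$ is not exceptional, then under ETH the problem $\mathcal{EX}_i(\Lambda)$ has no $2^{o(n\log n)}m^{O(1)}$ algorithm.*

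*Proof.* We reduce from $k\times k$ CLIQUE with $k\ge2$. Put $q=4k+1$ and regard $[k]$ as a subset of $\mathbb Z_q$. For $S\subseteq\mathbb Z_q$, let $\Sigma S$ be its sum modulo $q$.

**Step 1: The construction.** For each $z\in\mathbb Z_q$ and $t\in[k]$, introduce the values
$$e_z,\quad \mu_t^-<\mu_t\quad\text{in }I,\qquad\qquad f_z<f_z^+,\quad\nu_t^-<\nu_t<\nu_t^+\quad\text{in }J.$$
We enforce the displayed inequalities and interval memberships by strict inequalities, using constants for the endpoints. Add the following clauses.

- **(a)** For all $z,t$, add $K(e_z,\{\mu_t^-\};\,f_z,f_z^+,\{\nu_t^-\})$.
- **(b)** For all $t$, add $\mu_t\le\max_{z\in S}e_z$ for every $S$ of size $2t+1$. Add $\nu_t\le\max_{z\in S}f_z$ for every $S$ of size $q-2t+1$.
- **(c)** For all $s<t$ and all sets $S,T$ of sizes $2s,2t$, add
$$K\big(\mu_s,\{e_z\mid z\in S\};\ \nu_t,\nu_t^+,\{f_z\mid z\notin T\}\big),$$
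unless $(s,\Sigma S)$ and $(t,\Sigma T)$ are both vertices of the graph and are adjacent.

By Propositions 3 and 4, this gives an instance with $n=O(k)$ and $m=2^{O(k)}$, constructed in time $2^{O(k)}$.

**Step 2: A solution gives a clique.** Define
$$A_t=\{z\mid e_z<\mu_t\},\qquad B_t=\{z\mid f_z<\nu_t\}.$$
By (a) and (K2), every $z$ has $e_z\le\mu_t^-$ or $f_z\le\nu_t^-$. Hence $A_t\cup B_t=\mathbb Z_q$. By (b), $|A_t|\le2t$ and $|B_t|\le q-2t$. So $|A_t|=2t$, and $B_t$ is the complement of $A_t$.

Let $s<t$. By (K2), the clause in (c) for $S=A_s$ and $T=A_t$ would fail, so it was not added. The pairs $(t,\Sigma A_t)$ therefore form a clique.

**Step 3: A clique gives a solution.** Let the clique be $\{(t,j_t)\mid t\in[k]\}$. We build a chain $\emptyset=S_0\subset\dots\subset S_k$ with $|S_t|=2t$ and $\Sigma S_t=j_t$.

Since $q$ is odd, each residue is the sum of $(q-1)/2=2k$ disjoint pairs of distinct elements. The set $S_{t-1}$ meets at most $2k-2$ of the pairs with sum $j_t-\Sigma S_{t-1}$. Add one of the remaining pairs to obtain $S_t$.

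Because the sets are nested, we can place the values along the chain in $I$, and in the opposite direction in $J$, so that the inequalities of Step 1 hold and
$$
\begin{aligned}
z\in S_t&\ \Longrightarrow\ e_z<\mu_t^-\ \text{ and }\ f_z>\nu_t^+,\\
z\notin S_t&\ \Longrightarrow\ e_z>\mu_t\ \text{ and }\ f_z^+<\nu_t^-.
\end{aligned}
$$
The clauses (a) hold by (K1). The clauses (b) hold because a set of size $2t+1$ is not contained in $S_t$, and a set of size $q-2t+1$ meets $S_t$.

For a clause in (c), we have $(S,T)\ne(S_s,S_t)$. If $S\ne S_s$, some $z\in S\setminus S_s$ has $e_z>\mu_s$. If $T\ne S_t$, some $z\in S_t\setminus T$ has $f_z>\nu_t^+$. In both cases (K1) applies.

A $2^{o(n\log n)}m^{O(1)}$ algorithm would thus solve $k\times k$ CLIQUE in time $2^{o(k\log k)}2^{O(k)}=2^{o(k\log k)}$. ∎

For leximax and leximin, instances of polynomial size suffice. Both are strictly increasing in each position. Let $X$ rest on $(a_1,\dots,a_4)$, and obtain $Y_j$ by putting $c_j$ in position $j$. The clause $\bigvee_jX\preceq Y_j$ then says $\bigvee_ja_j\le c_j$.

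Take constants $0,\dots,k+1$ and values $x_1,\dots,x_k$ constrained to $[1,k]$. For each non-adjacent pair $(s,j),(t,j')$ with $s\ne t$, require
$$x_s\le j-1\ \lor\ j+1\le x_s\ \lor\ x_t\le j'-1\ \lor\ j'+1\le x_t.$$
A clique gives the solution $x_t=j_t$, and a solution gives the clique $\{(t,\lfloor x_t\rfloor)\}$.

### 3.4 The classification

Only the exceptional case remains. It extends the observation of Zaninotto et al. that preferences never help under Reduction 2.

**Proposition 11.** *If $\Lambda$ is tie-preserving, an instance of $\mathcal{EX}_2(\Lambda)$ has a solution iff the constant weighting is one.*

*Proof.* Let $w$ be a solution. Reduction 2 leaves at least one defeat between the endpoints of any attack. So no attack joins an **in** argument to an **in** or **undec** argument, and no weighting produces a defeat forbidden by Definition 1.

If $a\preceq_wb$, the same comparison holds under the constant weighting. Indeed, either its outcome is fixed, or the shapes are commensurate and the arguments become tied. All defeats under $w$ therefore survive, including the required ones. ∎

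Propositions 3, 5, 6, 7, 10 and 11 together give the main result.

**Theorem 1.** *Let $\Lambda$ be a lifting as in Definition 3, that is, total, monotone, ordinal and decidable in polynomial time. Let $i\in\{1,2,3,4\}$. If $i=2$ and $\Lambda$ is tie-preserving, then $\mathcal{EX}_i(\Lambda)$ is in P. Otherwise exactly one of the following cases applies.*

1. *$\Lambda$ is best-link, and the problem is in P.*
2. *$\Lambda$ is single-link but not best-link. The problem is NP-complete and solvable in time $3^nm^{O(1)}$. Under ETH it is not solvable in time $2^{o(n)}m^{O(1)}$.*
3. *$\Lambda$ is not single-link. The problem is NP-complete and solvable in time $n^nm^{O(1)}$. Under ETH it is not solvable in time $2^{o(n\log n)}m^{O(1)}$.*

Our hard instances have no **undec** labels, and a complete labelling without them is stable. The theorem therefore also holds for the stable semantics, and its lower bounds hold for the preferred and semi-stable semantics.

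NP-hardness does not depend on ordinality, nor on the lifting being known. Fix a set $R\subseteq\mathbb Q$ of permitted weights and a set of shapes that includes a unary shape $\iota$. Call a total preorder on their profiles a *numerical lifting* if it satisfies (M) and is strictly increasing on $\iota$. Sums, averages and products of weights in $[0,1]$ are examples, and none of them is best-link.

**Corollary 1.** *Let $\Lambda$ be a numerical lifting that is not best-link, and let $i\in\{1,3,4\}$. It is NP-hard to distinguish instances that have a solution under $\Lambda$ from instances that have no solution under any numerical lifting on the same shapes.*

*Proof.* The derivation of (1) used only (M). In the construction of Proposition 7, treat the constants as ordinary values and omit the inequalities that order them. Add the comparison $F(\alpha_1,\beta_0)\prec F(\alpha_1,\beta_1)$, and express the other inequalities between values using $\iota$. The gadgets of Proposition 4 for these clauses work for every total preorder.

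A satisfying assignment gives a solution under $\Lambda$ as before. Under any numerical lifting, the added comparison and (M) exclude having both $x_z\ge\alpha_1$ and $y_z\ge\beta_1$. So any solution gives a satisfying assignment. ∎

## 4 Related and Future Work

The closest work is that of Zaninotto et al. [2026], whose four polynomial bounds are special cases of Proposition 5. Mahesar et al. [2018, 2020] enumerate preferences that explain an extension, in abstract and in assumption-based argumentation. Airiau et al. [2017] explain observed defeat graphs by orderings of values. Governatori et al. [2019] prove NP-completeness for the revision of rule priorities in defeasible logic. These works fix the way in which preferences act on arguments, whereas Theorem 1 ranges over liftings.

Liftings themselves have mostly been compared through axioms [Barberà et al., 2004] and rationality postulates [Modgil and Prakken, 2013]. Proposition 2(2) is a form of the known fact that nondecreasing order-invariant functions are lattice polynomials [Marichal, 2002].

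Our clauses are temporal constraints in the sense of Bodirsky and Kára [2010]. Their dichotomy implies that each finite collection of clause types gives a polynomial or an NP-complete problem, so the existence of such a boundary is to be expected. We locate it by a single identity on the lifting, with a direct proof. Their theorem does not separate exponential from factorial time, and it does not cover Corollary 1.

Dynamic programming over subsets is standard for ordering problems [Bodlaender et al., 2012], and Kim and Gonçalves [2013] proved a factorial lower bound for optimising ordering constraints of arity four. The main new step here is Propositions 9 and 10. They show that every failure of the single-link property forces the factorial bound, even when an argument can consult only two levels of the ranking.

Several questions remain. Our graphs are arbitrary and explicitly given. The lower bounds do not automatically transfer to graphs generated by a rule base with closure conditions such as transposition, and the upper bounds do not address rule bases that generate exponentially many arguments. Forbidding ties between values, or allowing incomparable arguments, may move the boundaries. Finally, Proposition 8 leaves open the optimal base for the elitist lifting under Reduction 4.

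## 5 Conclusions

We have classified the inverse problem for preferences over shared values, for all four reductions and all total, monotone, ordinal and efficiently computable liftings. Outside the trivial case of Reduction 2, and assuming ETH, its cost in the number of values is polynomial, exponential or factorial. Two properties of the lifting decide which case applies. The tractability found for abstract arguments extends precisely to the best-link liftings, so the choice of lifting, including its tie-breaking rule, determines whether a ranking that explains a reasoner's conclusions can be found efficiently.
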